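\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{a4wide}

\begin{document}

\begin{center}
{\Large \textbf{On Kolmogorov networks with $2d$ outer neurons\\[2mm]
on $d$-dimensional Boltyanskii compacta}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} Let $X$ be a compact metric space of finite dimension
$d\geq 2$. We show that a Kolmogorov network with $\dim (X\times X)+1$ fixed
continuous inner functions can represent every real function on $X$, provided
that the outer activation may be discontinuous and unbounded. On a Boltyanskii
compactum this number is $2d$, which is below Sternfeld's bound $2d+1$ for
continuous activations. For generic inner functions the number is exact on
every $X$. No choice of continuous inner functions does better on a
two-dimensional Boltyanskii compactum, or on a suitable Boltyanskii compactum
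of any higher dimension.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

Results on exact representation by Kolmogorov neural networks usually involve
$2d+1$ neurons in the last hidden layer. Ismayilova and Ismailov \cite{II}
showed that one such network on the cube $[0,1]^{d}$ represents continuous,
bounded and unbounded functions alike. They derive the last two cases from the
first, so all three cases receive the same number of neurons. In this paper we
show that on some compact domains the unbounded case needs strictly fewer
neurons than the continuous one. For generic inner functions, the right number
is determined by the dimension of the square of the domain.

The subject goes back to Hilbert's 13th problem and to Kolmogorov's
superposition theorem \cite{Kol}. Ostrand \cite{Ost} extended that theorem from
cubes to compacta, that is, to compact metric spaces. Sternfeld \cite{St85}
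then proved that the number of terms is optimal on every compactum of dimension
at least two (see also \cite{Lev90,Dz1}). Their results can be stated together.
Throughout, $\dim$ is the covering dimension and maps are continuous.

\bigskip

\textbf{Theorem 1.1.} \textit{Let $X$ be a compactum of finite dimension
$d\geq 2$. The inequality $m\geq 2d+1$ is necessary and sufficient for the
existence of $\Psi _{1},\dots ,\Psi _{m}\in C(X)$ such that every $f\in C(X)$
has the form}
\begin{equation*}
f(x)=\sum_{q=1}^{m}g_{q}(\Psi _{q}(x))\tag{1.1}
\end{equation*}
\textit{with continuous $g_{q}:\mathbb{R}\rightarrow \mathbb{R}$.}

\bigskip

Formula (1.1) describes a network with $m$ outer neurons. The $q$-th neuron
receives the fixed signal $\Psi _{q}(x)$ and applies the activation $g_{q}$. On
the cube, each signal can be taken to be a sum of functions of the individual
coordinates. On a general compactum we allow any continuous signals, as in
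Theorem 1.1.

Discontinuous targets were studied by Sternfeld \cite{St78}, who showed that
inner functions which serve all continuous $f$ also serve all bounded $f$.
Ismailov \cite{Is08} proved that they serve every $f$ whatsoever. He showed that
the only obstructions to (1.1) with unrestricted $g_{q}$ are certain finite sets,
called closed paths. These ideas were applied to neural networks in
\cite{Is23,II}, and recently to the stability of the representation in
\cite{Dz2}. In these works Kolmogorov's theorem for discontinuous functions is
deduced from the continuous one. By Theorem 1.1, such a deduction cannot give
fewer than $2d+1$ neurons.

Our approach uses the dimension theory of products. Boltyanskii \cite{Bol}
constructed a two-dimensional compactum whose square is three-dimensional. In
general, $X$ is called a \textit{Boltyanskii compactum} if
$\dim (X\times X)<2\dim X$. We need the following consequences of Bockstein's
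theory and Dranishnikov's realization theorem (see \cite{Dr} and
\cite[Section 2]{Lev}). Here $\dim _{G}X$ is the largest $n$ such that the
\v{C}ech group $H^{n}(X,A;G)$ is nonzero for some closed $A\subset X$, and
$\mathbb{Z}_{(2)}$ is the group of fractions with odd denominator.

\bigskip

\textbf{Theorem 1.2.} \textit{(a) If $X$ is a compactum of finite dimension $d$,
then $\dim (X\times X)$ equals $2d$ or $2d-1$. It equals $2d$ if and only if
$\dim _{F}X=d$ for some prime field $F$.}

\textit{(b) For every $d\geq 2$ there is a $d$-dimensional Boltyanskii
compactum $B$ with $\dim _{\mathbb{Z}_{(2)}}B=d$.}

\bigskip

McCullough and Rubin \cite{MR} discovered that some $d$-dimensional compacta
have a dense set of embeddings into $\mathbb{R}^{2d}$. This led to the theorem
below. Part (a) is due to Dranishnikov and West \cite{DW}. Part (b) comes from
the work of Spie\.{z}, Dranishnikov, Repov\v{s}, Shchepin and others
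\cite{Sp,DRS}. Both parts are contained in Theorems 1.2--1.5 of Levin
\cite{Lev}.

\bigskip

\textbf{Theorem 1.3.} \textit{Let $A$ and $B$ be finite-dimensional compacta.}

\textit{(a) If $\dim (A\times B)\geq m$, then there are maps
$A\rightarrow \mathbb{R}^{m}$ and $B\rightarrow \mathbb{R}^{m}$ such that any
two maps sufficiently close to them have intersecting images.}

\textit{(b) If $\dim A\leq d$, $\dim B\leq d$ and $\dim (A\times B)<2d$, then
any two maps $A\rightarrow \mathbb{R}^{2d}$ and $B\rightarrow \mathbb{R}^{2d}$
can be uniformly approximated by maps with disjoint images.}

\bigskip

Theorem 1.3 controls coincidences of two points, and so it yields injective maps
$(\Psi _{1},\dots ,\Psi _{m})$. Representation (1.1) requires much more, since
closed paths may have any number of points. For example, the identity map of the
square is injective, but $xy$ is not of the form $g_{1}(x)+g_{2}(y)$. The main
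step of this paper reduces the removal of an obstruction of any size to
Theorem 1.3(b), by means of edge-disjoint paths in an associated graph.

\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

Let $C(X,\mathbb{R}^{m})$ carry the uniform norm, with the maximum norm on
$\mathbb{R}^{m}$. We call a map
$\Psi =(\Psi _{1},\dots ,\Psi _{m})\in C(X,\mathbb{R}^{m})$ \textit{universal}
if every function $f:X\rightarrow \mathbb{R}$ has the form (1.1) with some
functions $g_{q}:\mathbb{R}\rightarrow \mathbb{R}$. No regularity is required of
$f$ or $g_{q}$. A universal map is clearly injective. Let $w(X)$ be the least
$m$ for which a universal map exists.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $X$ be a compactum of finite dimension
$d\geq 2$ and let $m\geq 1$.}

\textit{(a) If $m>\dim (X\times X)$, then the universal maps contain a dense
$G_{\delta }$ subset of $C(X,\mathbb{R}^{m})$. Moreover, there are continuous
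functions $\Psi _{1},\dots ,\Psi _{m}:X\rightarrow (0,1)$ and a set
$N\subset \mathbb{R}$ of Lebesgue measure zero such that every function
$f:X\rightarrow \mathbb{R}$ can be written as}
\begin{equation*}
f(x)=\sum_{q=1}^{m}g(\Psi _{q}(x)+q),\tag{2.1}
\end{equation*}
\textit{where $g$ depends on $f$ and vanishes outside $N$.}

\textit{(b) If $m\leq \dim (X\times X)$, then the universal maps form a nowhere
dense subset of $C(X,\mathbb{R}^{m})$.}

\bigskip

On a Boltyanskii compactum we may take $m=2d$. This gives the following network,
in which only $g$ depends on the target:
\begin{align*}
\text{input:}&\quad x\in X;\\
\text{inner signals:}&\quad y_{q}=\Psi _{q}(x),\quad q=1,\dots ,2d;\\
\text{outer neurons:}&\quad z_{q}=g(y_{q}+q),\quad q=1,\dots ,2d;\\
\text{output:}&\quad z_{1}+\dots +z_{2d}.
\end{align*}
Thus the lower bound of Theorem 1.1 is false for unrestricted outer functions,
and even for Lebesgue measurable ones. Passing to the image $\Psi (X)$, we obtain
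for each $d\geq 2$ a $d$-dimensional compact subset of $[0,1]^{2d}$ on which
every function is a sum of functions of the coordinates.

The second theorem gives lower bounds that hold for all continuous inner
functions, generic or not.

\bigskip

\textbf{Theorem 2.2.} \textit{(a) If $X$ is a compactum of finite dimension
$d\geq 2$, then $w(X)\geq d+2$. In particular, $w(X)=4$ for every
two-dimensional Boltyanskii compactum.}

\textit{(b) For every $d\geq 2$ there is a $d$-dimensional Boltyanskii
compactum $X$ with $w(X)=2d$.}

\bigskip

\textbf{Proof of Theorem 2.1.} Let $\Psi \in C(X,\mathbb{R}^{m})$ and
$M\subset \mathbb{R}$. We say that a nonempty finite set $P\subset X$ is
\textit{$M$-tied} if, for every $x\in P$ and every $q$,
\begin{equation*}
\Psi _{q}(x)\in M\quad \text{or}\quad \Psi _{q}(x)=\Psi _{q}(x^{\prime })
\text{ for some }x^{\prime }\in P\setminus \{x\}.
\end{equation*}
The first lemma is the linear algebra argument of \cite{Is08,II}, adapted to the
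set $M$.

\bigskip

\textbf{Lemma 2.1.} \textit{If $\Psi $ has no $M$-tied set, then every
$f:X\rightarrow \mathbb{R}$ has the form (1.1) with functions $g_{q}$ that
vanish on $M$.}

\bigskip

Take a real vector space with basis $e_{q,t}$, where $1\leq q\leq m$ and
$t\in \mathbb{R}\setminus M$. Put $e_{q,t}=0$ for $t\in M$, and put
$v_{x}=\sum_{q}e_{q,\Psi _{q}(x)}$. In a nontrivial linear relation among the
$v_{x}$, the points with nonzero coefficients would form an $M$-tied set. Hence
the $v_{x}$ are linearly independent. By Zorn's lemma there is a linear
functional $\ell $ with $\ell (v_{x})=f(x)$ for all $x$. The functions
$g_{q}(t)=\ell (e_{q,t})$ prove the lemma.

\bigskip

The next lemma concerns a finite graph $\Gamma $ without loops, in which
multiple edges are allowed. Suppose that $\Gamma $ has $n$ vertices, each of
degree $2d$, so that it has $dn$ edges. Attach a real unknown $y_{e}$ to each
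edge $e$. For a vertex $i$, let $\mathbf{y}_{i}\in \mathbb{R}^{2d}$ list, in
some fixed order, the unknowns on the edges at $i$.

\bigskip

\textbf{Lemma 2.2.} \textit{There are distinct vertices $u,v$ and
$d\times 2d$ matrices $C_{i}$, $i\neq u,v$, such that each of the two systems}
\begin{equation*}
\left\{
\begin{array}{l}
C_{i}\mathbf{y}_{i}=0\quad (i\neq u,v),\\
\mathbf{y}_{u}=0,
\end{array}
\right.
\qquad
\left\{
\begin{array}{l}
C_{i}\mathbf{y}_{i}=0\quad (i\neq u,v),\\
\mathbf{y}_{v}=0
\end{array}
\right. \tag{2.2}
\end{equation*}
\textit{has only the zero solution.}

\bigskip

Each system has $d(n-2)+2d=dn$ equations. So both systems are square, and the
lemma says that their determinants are nonzero.

We first find two vertices joined by $2d$ edge-disjoint paths. Their existence
follows from the theorem of Gomory and Hu \cite{GH}, and we include the short
argument. For a set $S$ of vertices, let $c(S)$ be the number of edges with
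exactly one end in $S$. Then $c$ takes the same value on complementary sets, and
\begin{equation*}
c(S\cap T)+c(S\cup T)\leq c(S)+c(T).\tag{2.3}
\end{equation*}
Call $S$ \textit{tight} if, for some $u\in S$ and $v\notin S$, it minimizes $c$
among the sets that contain $u$ but not $v$. Choose a tight set $S$ with the
fewest elements, together with such $u$ and $v$.

Suppose that $S$ contains two distinct vertices $a$ and $b$. Let $T$ minimize
$c$ among the sets that contain exactly one of them. Passing to the complement
of $T$ and renaming $a,b$ if necessary, we may assume that $a\in T$ and
$b,v\notin T$. The set $S\cup T$ contains $u$ but not $v$, so
$c(S\cup T)\geq c(S)$. By (2.3), $c(S\cap T)\leq c(T)$. Since $S\cap T$ contains
$a$ but not $b$, it is tight and smaller than $S$, a contradiction. Therefore
$S=\{u\}$, and every cut separating $u$ from $v$ has at least $2d$ edges. By
Menger's theorem there are $2d$ edge-disjoint paths from $u$ to $v$.

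These paths use all the edges at $u$ and at $v$. In the graph formed by the
remaining edges all degrees are even, so this graph splits into edge-disjoint
cycles. Orient the paths and the cycles. Together they pass through each vertex
$i\neq u,v$ exactly $d$ times. For each passage, entering by an edge $e$ and
leaving by an edge $e^{\prime }$, impose the equation $y_{e^{\prime }}=2y_{e}$.
These $d$ equations define $C_{i}$. Along a cycle of length $k$ they give
$y_{e}=2^{k}y_{e}$, so all unknowns on the cycles vanish. Along a path, all
unknowns vanish as soon as the first or the last one does. This proves the
lemma.

\bigskip

\textbf{Lemma 2.3.} \textit{If $m>\dim (X\times X)$, then the maps having no
$\mathbb{Q}$-tied set contain a dense $G_{\delta }$ subset of
$C(X,\mathbb{R}^{m})$.}

\bigskip

By Theorem 1.2(a), $m\geq 2d$. A \textit{pattern} consists of an integer
$n\geq 1$, partitions $\mathcal{P}_{1},\dots ,\mathcal{P}_{m}$ of
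$\{1,\dots ,n\}$, and a rational number $r_{iq}$ for each one-element block
$\{i\}$ of $\mathcal{P}_{q}$. A pattern defines an affine subspace
$L\subset (\mathbb{R}^{m})^{n}$ by the equations
\begin{align*}
y_{iq}&=y_{jq}\quad \text{if $i$ and $j$ lie in one block of }\mathcal{P}_{q},\\
y_{iq}&=r_{iq}\quad \text{if }\{i\}\in \mathcal{P}_{q}.
\end{align*}
If $\{x_{1},\dots ,x_{n}\}$ is $\mathbb{Q}$-tied, then
$(\Psi (x_{1}),\dots ,\Psi (x_{n}))$ lies in the subspace of some pattern.

Fix a countable base of $X$. Consider a pattern, and pairwise disjoint sets
$X_{1},\dots ,X_{n}$ that are closures of members of the base. By compactness,
the maps $\Psi $ satisfying
\begin{equation*}
\big(\Psi (X_{1})\times \dots \times \Psi (X_{n})\big)\cap L=\emptyset \tag{2.4}
\end{equation*}
form an open set. There are countably many such conditions, and a map satisfying
all of them has no $\mathbb{Q}$-tied set. By Baire's theorem, it remains to show
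that each condition (2.4) holds on a dense set.

Take any $\Psi $ and put $\psi _{i}=\Psi |_{X_{i}}$. The sets $X_{i}$ are
disjoint, so by Tietze's theorem we may perturb the maps $\psi _{i}$
independently. Since $\dim X_{i}\leq d$, we can approximate $\psi _{i}$ through
the nerve of a fine cover \cite[Ch. V]{HW}. We may therefore assume that
$\psi _{i}(X_{i})$ is covered by a finite family $\mathcal{F}_{i}$ of
$d$-dimensional affine planes in $\mathbb{R}^{m}$.

A block with $b$ elements contributes $\max (b-1,1)$ independent equations. This
number is at least $b/2$, with equality only for $b=2$. Hence
\begin{equation*}
\operatorname{codim}L\geq mn/2\geq dn.\tag{2.5}
\end{equation*}

Suppose first that $\operatorname{codim}L>dn$. For each choice of planes
$\Pi _{i}\in \mathcal{F}_{i}$, the set of differences
$L-(\Pi _{1}\times \dots \times \Pi _{n})$ is a proper affine subspace of
$(\mathbb{R}^{m})^{n}$. Take a small vector $(t_{1},\dots ,t_{n})$ outside these
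finitely many subspaces. The maps $\psi _{i}+t_{i}$ satisfy (2.4).

Now suppose that equality holds throughout (2.5). Then $m=2d$ and every block
has two elements. Regard the blocks of all the partitions as the edges of a graph
$\Gamma $ on $\{1,\dots ,n\}$. Each vertex has degree $2d$. The points
$(\mathbf{y}_{1},\dots ,\mathbf{y}_{n})$ of $L$ correspond exactly to the
assignments of numbers to the edges. Let $u,v$ be given by Lemma 2.2.

For $i\neq u,v$, write each plane of $\mathcal{F}_{i}$ as
$\{\mathbf{y}:B\mathbf{y}=\mathbf{b}\}$, where $B$ is a $d\times 2d$ matrix of
rank $d$. We replace $\psi _{i}$ by $T_{i}^{-1}\psi _{i}$, where $T_{i}$ is a
$2d\times 2d$ matrix close to the identity. This changes the plane to
$\{\mathbf{y}:BT_{i}\mathbf{y}=\mathbf{b}\}$.

To choose the $T_{i}$, select one plane $(B_{i},\mathbf{b}_{i})$ for each
$i\neq u,v$. The determinants of the systems (2.2) with $C_{i}=B_{i}T_{i}$ are
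polynomials in the entries of the $T_{i}$. As $T_{i}$ runs over all matrices,
$B_{i}T_{i}$ runs over all $d\times 2d$ matrices. So by Lemma 2.2 neither
polynomial is identically zero. There are finitely many selections of planes.
Hence we can fix matrices $T_{i}$, arbitrarily close to the identity, for which
all these determinants are nonzero.

For each selection consider
\begin{equation*}
L^{\prime }=\{(\mathbf{y}_{1},\dots ,\mathbf{y}_{n})\in L:
B_{i}T_{i}\mathbf{y}_{i}=\mathbf{b}_{i}\text{ for all }i\neq u,v\}.
\end{equation*}
Because both determinants are nonzero, each of the projections to
$\mathbf{y}_{u}$ and to $\mathbf{y}_{v}$ is an affine bijection of $L^{\prime }$
onto $\mathbb{R}^{2d}$. So $\mathbf{y}_{v}=A(\mathbf{y}_{u})$ on $L^{\prime }$,
for some affine bijection $A$ of $\mathbb{R}^{2d}$. Let $A_{1},\dots ,A_{s}$ be
the bijections obtained from all the selections. They do not depend on
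$\psi _{u}$ or $\psi _{v}$. Condition (2.4) will hold as soon as
\begin{equation*}
A_{k}(\psi _{u}(X_{u}))\cap \psi _{v}(X_{v})=\emptyset ,\qquad k=1,\dots ,s.
\tag{2.6}
\end{equation*}
We have $\dim (X_{u}\times X_{v})\leq \dim (X\times X)<2d$, and $A_{k}$ is
invertible. By Theorem 1.3(b), each condition in (2.6) therefore defines a dense
open set of pairs $(\psi _{u},\psi _{v})$. The intersection of these finitely
many sets is dense. This proves the lemma.

\bigskip

We return to the theorem. Lemmas 2.1 and 2.3 give the first assertion of (a). For
the second, fix a map $\Psi $ with no $\mathbb{Q}$-tied set. Let
$R_{k}\subset \mathbb{R}^{k}$ consist of the tuples $(t_{1},\dots ,t_{k})$ for
which $\Psi $ has a $\{t_{1},\dots ,t_{k}\}$-tied set. For given $n$ and $j$,
consider the tuples that admit a tied set of $n$ points at mutual distances at
least $1/j$. They form a closed set, by compactness of $X$, and this set misses
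$\mathbb{Q}^{k}$. Hence every $R_{k}$ is meager.

Mycielski's theorem \cite{My} states that, for any meager sets
$R_{k}\subset \mathbb{R}^{k}$, $k\geq 1$, there is a dense countable union
$M\subset \mathbb{R}$ of Cantor sets such that no tuple of distinct points of $M$
lies in any $R_{k}$. For this $M$, the map $\Psi $ has no $M$-tied set.

Give each of the Cantor sets a nonatomic probability measure whose support is
that set. A convex combination of these measures with positive weights is a
nonatomic probability measure $\nu $ that is concentrated on $M$ and positive on
every open interval. Its distribution function $h$ is a homeomorphism of
$\mathbb{R}$ onto $(0,1)$, and $h(M)$ has Lebesgue measure $1$. Replace each
$\Psi _{q}$ by $h\circ \Psi _{q}$. The new map has no $h(M)$-tied set, so
Lemma 2.1 gives (1.1) with $g_{q}=0$ on $h(M)$. As in \cite{II}, we merge the
outer functions by shifts. Put $g(t+q)=g_{q}(t)$ for $0<t<1$, $1\leq q\leq m$,
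and put $g=0$ elsewhere. Then (2.1) holds, and $g$ vanishes outside the null set
\begin{equation*}
N=\bigcup_{q=1}^{m}\Big(q+\big((0,1)\setminus h(M)\big)\Big).
\end{equation*}

\bigskip

Part (b) follows by localizing Theorem 1.3(a). Let $m\leq \dim (X\times X)$, and
take any $\Psi $ and $\varepsilon >0$. Cover $X$ by finitely many closed sets
whose images under $\Psi $ have diameter less than $\varepsilon $. We claim that
one of these sets, $V$, satisfies $\dim (V\times V)=\dim (X\times X)$. If
$\dim (X\times X)=2d$, take a prime field $F$ with $\dim _{F}X=d$ and use the sum
theorem to find $V$ with $\dim _{F}V=d$. Otherwise take any $V$ with
$\dim V=d$. In both cases Theorem 1.2(a) gives the claim.

The square $V\times V$ is the union of its diagonal and countably many products
$A\times B$ of disjoint compact subsets of $V$. The diagonal has dimension
$d<2d-1$. By the countable sum theorem, some such product has
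$\dim (A\times B)\geq m$. Take the maps of $A$ and $B$ given by Theorem 1.3(a).
After a common homothety and translation, their images lie within $\varepsilon $
of a point of $\Psi (V)$. By Tietze's theorem they extend to a map
$\Psi ^{\prime }$ of $X$ with $\Vert \Psi ^{\prime }-\Psi \Vert \leq 2\varepsilon $.
No map sufficiently close to $\Psi ^{\prime }$ is injective, so none is
universal. Theorem 2.1 is proved. \hfill $\square $

\bigskip

\textbf{Proof of Theorem 2.2.} We begin with (a). Suppose that $w(X)\leq d+1$.
Adding zero functions if necessary, we may regard $X$ as a subset of
$\mathbb{R}^{d+1}$ whose inclusion map is universal. By Hurewicz's theorem on
dimension-lowering maps \cite[Ch. VI]{HW}, the projection of $X$ to the first
$d-2$ coordinates has a fiber $Y$ with $\dim Y\geq 2$. We regard $Y$ as a compact
subset of $\mathbb{R}^{3}$, with coordinates $x,y,z$. Every function on $Y$ is a
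sum of functions of these coordinates. Consequently:

\medskip

$(\ast )$ \textit{A finitely supported signed measure on $Y$ whose three
marginals vanish is zero.}

\medskip

In particular, $Y$ has empty interior. Otherwise the corners of a small rectangle
with sides parallel to two axes, taken with alternating signs, would contradict
$(\ast )$. So $\dim Y=2$. By Alexandroff's obstruction theorem \cite{Al}, a
two-dimensional compact subset of $\mathbb{R}^{3}$ separates some open ball. Let
$V$ be an open ball with $V\setminus Y$ disconnected.

Join two different components of $V\setminus Y$ by a polygonal line in $V$ with
edges parallel to the axes. After a small translation, none of its vertices lies
in $Y$. Then some edge has its ends in different components. We may assume that
this edge is parallel to the $z$-axis. Thicken it to a box
$I\times J\times \lbrack a,b]\subset V$ whose bottom lies in a component $W$ and
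whose top lies in another component. Define
$F(p)=-\operatorname{dist}(p,Y)$ on $W$ and $F(p)=\operatorname{dist}(p,Y)$ on
$V\setminus W$. The function $F$ is continuous and vanishes only on $Y$. It is
negative on the bottom of the box and positive on the top.

Choose disjoint nondegenerate closed intervals $I_{1},I_{2}\subset I$, and
likewise $J_{1},J_{2}\subset J$. Put
$Q=I_{1}\times I_{2}\times J_{1}\times J_{2}$. Let $Z$ be the compact set of all
\begin{equation*}
(x_{1},x_{2},y_{1},y_{2};\mathbf{z})\in Q\times \lbrack a,b]^{4},\qquad
\mathbf{z}=(z_{ij})_{i,j=1,2},
\end{equation*}
such that the four points $(x_{i},y_{j},z_{ij})$ lie in $Y$. To a point of $Z$ we
assign the measure
\begin{equation*}
\mu =\sum_{i,j}(-1)^{i+j}\delta _{(x_{i},y_{j},z_{ij})}.
\end{equation*}
Its first two marginals vanish, and its third marginal is
$\sum (-1)^{i+j}\delta _{z_{ij}}$. By $(\ast )$, the vector $\mathbf{z}$
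determines $\mu =\mu (\mathbf{z})$, and hence it determines
$x_{1},x_{2},y_{1},y_{2}$. Thus $Z$ is the graph of a continuous map
$r:K\rightarrow Q$ on a compact set $K\subset \lbrack a,b]^{4}$.

We claim that $r$ is constant on every open box contained in $K$. Let
$\mathbf{z}$ lie in such a box and let $(k,l)\neq (i,j)$. Staying in the box,
obtain $\mathbf{z}^{\prime }$ by changing $z_{ij}$, obtain
$\mathbf{z}^{\prime \prime }$ by changing $z_{kl}$, and obtain
$\mathbf{z}^{\prime \prime \prime }$ by making both changes. By $(\ast )$,
\begin{equation*}
\mu (\mathbf{z})-\mu (\mathbf{z}^{\prime })-\mu (\mathbf{z}^{\prime \prime })
+\mu (\mathbf{z}^{\prime \prime \prime })=0.
\end{equation*}
Only the first and third terms charge $I_{i}\times J_{j}\times \{z_{ij}\}$. So the
pair $(x_{i},y_{j})$ is the same for $\mathbf{z}$ and
$\mathbf{z}^{\prime \prime }$. Within the box, this pair therefore depends only
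on $z_{ij}$. Then $x_{i}$ depends only on $z_{i1}$ and also only on $z_{i2}$, so
it is constant. The same holds for $y_{j}$, and the claim follows.

Let $C=r^{-1}(\partial Q)$. No bounded component $O$ of
$\mathbb{R}^{4}\setminus C$ is contained in $K$. Indeed, by the claim $r$ would
be constant on the closure of $O$. This closure meets $C$, so we would have
$O\subset C$, which is absurd. We now use a classical extension theorem
\cite[Ch. VI]{HW}: if $C\subset K\subset \mathbb{R}^{n}$ are compact and $K$
contains no bounded component of $\mathbb{R}^{n}\setminus C$, then every map
$C\rightarrow S^{n-1}$ extends over $K$. It gives an extension of $r|_{C}$ to a
map $K\rightarrow \partial Q$. Composing this extension with the reflection in
the center of $Q$, we get a map $s:K\rightarrow \partial Q$ that differs from $r$
at every point of $K$.

Extend $s$ to a map $[a,b]^{4}\rightarrow Q$, and write its components as
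$x_{1}(\mathbf{z}),x_{2}(\mathbf{z}),y_{1}(\mathbf{z}),y_{2}(\mathbf{z})$. The
function $F(x_{i}(\mathbf{z}),y_{j}(\mathbf{z}),z_{ij})$ is negative when
$z_{ij}=a$ and positive when $z_{ij}=b$. By the Poincar\'{e}--Miranda theorem,
these four functions have a common zero $\mathbf{z}$. Then $\mathbf{z}\in K$ and
$r(\mathbf{z})=s(\mathbf{z})$, a contradiction. Hence $w(X)\geq d+2$. For a
two-dimensional Boltyanskii compactum, Theorem 2.1 gives the opposite inequality
$w(X)\leq 4$.

\bigskip

We turn to (b). By Theorem 2.1, it is enough to find a $d$-dimensional
Boltyanskii compactum that does not embed in $\mathbb{R}^{2d-1}$. We use the
familiar method of deriving non-embeddability from linking numbers (compare
\cite{SS}). Cohomology has integer coefficients unless stated otherwise.

Take $B$ from Theorem 1.2(b). For some closed $A\subset B$ the group
$H^{d}(B,A;\mathbb{Z}_{(2)})=H^{d}(B,A)\otimes \mathbb{Z}_{(2)}$ is nonzero. So
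there is a class $\alpha \in H^{d}(B,A)$ with $k\alpha \neq 0$ for all odd $k$.
Since $\dim B=d$, Hopf's theorem shows that $\alpha $ is the pullback of a
generator under some map $\phi :(B,A)\rightarrow (S^{d},\ast )$. Let
$D\subset S^{d}\setminus \{\ast \}$ be a closed round disc, and put
\begin{equation*}
B^{\prime }=\phi ^{-1}(D),\qquad A^{\prime }=\phi ^{-1}(\partial D),\qquad
\theta =\phi |_{A^{\prime }}:A^{\prime }\rightarrow \partial D=S^{d-1}.
\end{equation*}
Let $\iota $ generate $H^{d-1}(S^{d-1})$. The coboundary of
$\theta ^{\ast }\iota $ lies in
\begin{equation*}
H^{d}(B^{\prime },A^{\prime })\cong
H^{d}\big(B,B\setminus \phi ^{-1}(\operatorname{int}D)\big),
\end{equation*}
and by naturality its image in $H^{d}(B,A)$ is $\pm \alpha $. The exact sequence
of the pair $(B^{\prime },A^{\prime })$ now shows that
\begin{equation*}
\text{for odd }k,\text{ the class }k\,\theta ^{\ast }\iota
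\text{ does not extend from }A^{\prime }\text{ to }B^{\prime }.\tag{2.7}
\end{equation*}

Let $\Sigma $ be the $(d-1)$-skeleton of the $(2d+1)$-dimensional simplex. For
each $d$-face $\sigma $ of this simplex, identify $\partial \sigma $ with
$S^{d-1}$ and attach a copy of $B^{\prime }$ to $\partial \sigma $ along
$\theta $. The resulting compactum $X$ is the union of $\Sigma $ and countably
many compact sets homeomorphic to subsets of $B$. By the countable sum theorem,
$\dim X\leq d$ and
\begin{equation*}
\dim (X\times X)\leq \max \{\dim (B\times B),\dim (B\times \Sigma ),
\dim (\Sigma \times \Sigma )\}\leq 2d-1.
\end{equation*}

For every piecewise linear embedding of $\Sigma $ in $\mathbb{R}^{2d-1}$, there
are disjoint $d$-faces $\sigma ,\tau $ whose boundaries have odd linking number
(see \cite{CG} for $d=2$ and \cite{SS,Ta} in general). The same is true for every
topological embedding. Indeed, such an embedding can be approximated by piecewise
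linear ones, and small perturbations preserve linking numbers.

Suppose that $X\subset \mathbb{R}^{2d-1}$, and take such $\sigma ,\tau $, with
odd linking number $k$. Linking with $\partial \tau $ defines a class
$\omega \in H^{d-1}(\mathbb{R}^{2d-1}\setminus \partial \tau )$ whose restriction
to $\partial \sigma $ is $\pm k\iota $. The copy of $B^{\prime }$ attached to
$\partial \sigma $ gives a map $B^{\prime }\rightarrow X$ that misses
$\partial \tau $. The pullback of $\omega $ under this map extends
$\pm k\,\theta ^{\ast }\iota $, contrary to (2.7).

So $X$ does not embed in $\mathbb{R}^{2d-1}$. Every compactum of dimension at
most $d-1$ does embed there, hence $\dim X=d$. Thus $X$ is a $d$-dimensional
Boltyanskii compactum and $w(X)=2d$. \hfill $\square $

\bigskip

\begin{center}
{\large \textbf{3. Conclusions and remarks}}
\end{center}

On a compactum of finite dimension $d\geq 2$, a network that represents all
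continuous functions with continuous activations needs $2\dim X+1$ outer neurons.
We have shown that $\dim (X\times X)+1$ neurons suffice to represent all
functions with unrestricted activations. Hence the passage from continuous to
arbitrary functions in \cite{Is08,Is23,II} does not always give the least number
of neurons. On every two-dimensional Boltyanskii compactum the two least numbers
are exactly five and four.

The saving is incompatible with the inheritance of continuity proved in
\cite{II}. By Theorem 1.1, in any network with $2d$ outer neurons some continuous
target has no continuous activation. The proof is also non-constructive. The
inner functions come from Baire's theorem, as in Kahane's proof \cite{Kah} of
Kolmogorov's theorem, and the activation comes from Zorn's lemma.

As a bound in terms of $\dim (X\times X)$, the inequality
$w(X)\leq \dim (X\times X)+1$ is sharp for every value $\dim (X\times X)\geq 3$.
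Theorem 2.2(b) covers the odd values. The even values are covered by the van
Kampen--Flores polyhedra, which are $d$-dimensional and do not embed in
$\mathbb{R}^{2d}$.

Two questions are not settled here. First, for $d\geq 3$ our theorems only place
the minimum of $w(X)$ over all $d$-dimensional compacta between $d+2$ and $2d$.
Second, the cube is not a Boltyanskii compactum, and we obtain no saving on it.
Theorem 2.1(b) shows that generic maps $[0,1]^{d}\rightarrow \mathbb{R}^{2d}$ are
not universal, but it does not exclude special ones. Theorem 2.1(a) shows that a
proof excluding them must use more about the cube than its dimension, unlike the
proof of Theorem 1.1.

\end{document}
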